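\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\DeclareMathOperator{\pers}{Pers}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\POT}{POT}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ss}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mone}{\mathcal{M}^1}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\begin{document}

\title{Persistence Spheres: a Short Proof of Bi-continuity via Half-Plane Masses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Persistence spheres represent a measure $\mu$ on the half-plane above the diagonal by a function $S(\mu)\in C(\Ss^2)$. The main theorem of \citet{pegoraro2026} states that this representation, which is Lipschitz for the partial transport distance $\POT_1$, has an inverse that is continuous at every compactly supported target. We give a short, self-contained proof. It rests on one observation: in the direction of persistence, $S(\mu)$ is convex, and its derivative is the total persistence carried by a half-plane. The Cram\'er--Wold argument and one explicit transport plan then give the result, with no tail estimates and no approximation theory. The proof applies to every target of finite total persistence and uses only almost everywhere convergence of the spheres. In particular, $S$ is a bi-continuous embedding into $L^2(\Ss^2)$ without support or growth conditions.
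\end{abstract}

\section{Introduction}

Persistence diagrams summarize the topology of a data set by a collection of points above the diagonal of the plane. They are compared through partial optimal transport, in which mass is either matched or deleted at a cost equal to its distance from the diagonal \citep{figalli2010,divol2021}. Since most statistical methods require a linear space, diagrams are usually turned into functions before being analyzed. One then needs to know whether convergence of these functions is the same thing as convergence of the diagrams.

\paragraph{Lift zonoids and persistence spheres.}
\citet{gotovac2024} represented a weighted diagram by the support function of its lift zonoid. \citet{pegoraro2025} found weights for which this representation is bi-continuous, building on the convergence theory for lift zonoids of positive measures \citep{koshevoy1998,hendrych2022}. In \citet{pegoraro2026} the weights are dropped, and the projection of the measure onto the diagonal is subtracted instead. This gives the map $S$ studied here. It is a difference of support functions, so the theory for positive measures no longer applies directly.

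\paragraph{The inverse-continuity theorem.}
Alongside Lipschitz stability, \citet[Section~6.2.4]{pegoraro2026} proves the following main result: if $\mu_n,\mu$ are integrable and $\mu$ has compact support in the open half-plane, then
\begin{equation}\label{eq:main}
\|S(\mu_n)-S(\mu)\|_\infty\to0
\quad\Longrightarrow\quad
\POT_1(\mu_n,\mu)\to0 .
\end{equation}
That proof, the only one we know of, first reduces to a compact set by means of two families of test directions and three tail lemmas. On the compact set it establishes a H\"older estimate, using Kantorovich--Rubinstein duality, mollification, Sobolev interpolation, and the embedding of a fractional Sobolev space into a ReLU variation space due to \citet{mao2024}.

\paragraph{Comparison with \citet{pegoraro2026}.}
Our treatment differs in three respects.
\begin{enumerate}
\item \textbf{A direct argument.} Differentiating $S(\mu)$ in the direction of persistence removes the diagonal term and leaves the half-plane masses of the finite positive measure $\pers\cdot\mu$. Convexity allows us to pass to the limit in this derivative. The whole proof of \eqref{eq:main} consists of Lemmas~\ref{lem:CW}--\ref{lem:halfplane} and the few lines following Theorem~\ref{thm:main}. Beyond the basic facts of integration and weak convergence, it uses only Fourier inversion for smooth functions and Skorokhod's representation theorem.
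\item \textbf{Arbitrary targets.} Compact support plays no role, and the measures may even have infinite mass, provided their total persistence is finite.
\item \textbf{Weaker convergence.} Almost everywhere convergence of the spheres suffices. The Hilbert-space theorem therefore follows at once, without the growth conditions of \citet[Section~7]{pegoraro2026}.
\end{enumerate}

\paragraph{Origin of the tools.}
The general tools are known, and our contribution is to see that they apply to $S$. Convergence of convex functions classically forces convergence of their derivatives \citep[Section~24]{rockafellar1970}, and the link between lift zonoids and integrals over half-spaces goes back to \citet{koshevoy1998}. Lemma~\ref{lem:CW} is the theorem of \citet{cramer1936}, allowing a null set of exceptional half-planes. Lemma~\ref{lem:plan} is one direction of the convergence criterion of \citet{divol2021}, which extends a result of \citet{figalli2010}. We give short proofs of both. The same criterion is used for other inverse-continuity statements by \citet{pegoraro2025} and, for a sliced distance, by \citet{janthial2026}.

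\paragraph{Outline.}
Section~\ref{sec:POT} fixes the setting and proves the two lemmas on weak convergence. Section~\ref{sec:spheres} defines persistence spheres and relates them to half-planes. Section~\ref{sec:uniform} proves stability and the main theorem, Section~\ref{sec:hilbert} deduces the $L^2$ version, and Section~\ref{sec:discussion} records a limitation. For completeness, Appendix~\ref{app:holder} gives a direct proof of the local H\"older estimate, which the rest of the paper does not use.

\section{Measures and Partial Optimal Transport}\label{sec:POT}

\subsection{Persistence and transport plans}

Let $X:=\{(x,y)\in\R^2:x<y\}$ and let $\Delta$ be the diagonal. For $p=(x,y)\in\R^2$ and $v=(v_0,v_1,v_2)\in\R^3$, put
\[
\pers(p):=\frac{y-x}{2},\qquad
\pi_\Delta(p):=\Big(\frac{x+y}{2},\frac{x+y}{2}\Big),\qquad
\ell_v(p):=v_0+v_1x+v_2y .
\]

\begin{defi}[Weighted Measure]
Let $\Mone$ be the set of positive Borel measures $\mu$ on $X$ with $\pers(\mu):=\int_X\pers\,d\mu<\infty$. For $\mu\in\Mone$, define a finite measure on $\R^2$, of total mass $\pers(\mu)$, by
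\[
\rho_\mu(A):=\int_{A\cap X}\pers\,d\mu .
\]
\end{defi}

The integrable measures considered in \citet{pegoraro2026}, those with finite mass and finite first moment, all belong to $\Mone$.

\begin{defi}[Partial Transport]
A partial plan between $\mu,\nu\in\Mone$ is a positive Borel measure $\gamma$ on $X\times X$ whose marginals satisfy $\gamma_1\le\mu$ and $\gamma_2\le\nu$. The distance $\POT_1(\mu,\nu)$ is the infimum, over such plans, of
\[
\mathcal C(\gamma):=\int\|p-q\|_\infty\,d\gamma(p,q)+\int\pers\,d(\mu-\gamma_1)+\int\pers\,d(\nu-\gamma_2).
\]
\end{defi}

An integral against a difference of measures is understood as the difference of the two integrals, which will always be finite. Writing $G(p,q):=\pers(p)+\pers(q)-\|p-q\|_\infty$ for the gain from matching $p$ with $q$ instead of deleting both, we have
\begin{equation}\label{eq:gain}
\mathcal C(\gamma)=\pers(\mu)+\pers(\nu)-\int G\,d\gamma .
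\end{equation}
In particular, $\POT_1(\mu,0)=\pers(\mu)$.

\subsection{Two lemmas on weak convergence}

The first lemma leads from half-planes to weak convergence.

\begin{lem}[Cram\'er--Wold]\label{lem:CW}
Let $\lambda_n,\lambda$ be probability measures on $\R^2$. If $\lambda_n\{\ell_v>0\}\to\lambda\{\ell_v>0\}$ for almost every $v\in\R^3$, then $\lambda_n\to\lambda$ weakly.
\end{lem}

\begin{proof}
Write $v=(-a,\xi)$. By Fubini's theorem, for almost every $\xi\in\R^2$ the distribution function of $p\mapsto\langle\xi,p\rangle$ under $\lambda_n$ converges to the one under $\lambda$ at almost every $a$, hence on a dense set. These laws on $\R$ therefore converge weakly, so
\[
\widehat\lambda_n(\xi):=\int e^{i\langle\xi,p\rangle}\,d\lambda_n(p)\longrightarrow\widehat\lambda(\xi)
\qquad\text{for almost every }\xi .
\]
For $f\in C_c^\infty(\R^2)$, Fourier inversion and dominated convergence give
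\[
\int f\,d\lambda_n=\frac1{(2\pi)^2}\int\widehat f(-\xi)\,\widehat\lambda_n(\xi)\,d\xi\longrightarrow\int f\,d\lambda .
\]
Thus $\lambda_n\to\lambda$ vaguely, and hence weakly because all these measures have mass one.
\end{proof}

The second lemma leads from weak convergence to transport. We use Skorokhod's representation theorem \citep[Theorem~6.7]{billingsley1999}: if probability measures $\lambda_n$ on $\R^2$ converge weakly to $\lambda$, then some probability space carries random points $P_n,P$ with laws $\lambda_n,\lambda$ such that $P_n\to P$ almost surely.

\begin{lem}[An Explicit Plan]\label{lem:plan}
Let $\mu_n,\mu\in\Mone$ have total persistences $m_n,m>0$. If $m_n\to m$ and $\rho_{\mu_n}/m_n\to\rho_\mu/m$ weakly on $\R^2$, then $\POT_1(\mu_n,\mu)\to0$.
\end{lem}

\begin{proof}
Take $P_n\to P$ almost surely, with laws $\rho_{\mu_n}/m_n$ and $\rho_\mu/m$. These points lie in $X$ almost surely. Set
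\[
W_n:=\min\Big\{\frac{m_n}{\pers(P_n)},\frac{m}{\pers(P)}\Big\}\,\mathbf 1_{\{G(P_n,P)>0\}},
\qquad
\gamma^n(A):=\E\big[W_n\mathbf 1_A(P_n,P)\big].
\]
For Borel $B\subset X$ we have $\gamma^n(B\times X)\le\E[m_n\mathbf 1_B(P_n)/\pers(P_n)]=\mu_n(B)$, and likewise $\gamma^n(X\times B)\le\mu(B)$. So $\gamma^n$ is a partial plan. Almost surely $G(P_n,P)\to2\pers(P)>0$, and hence the nonnegative variables $W_nG(P_n,P)$ tend to $2m$. By \eqref{eq:gain} and Fatou's lemma,
\[
\limsup_n\mathcal C(\gamma^n)=2m-\liminf_n\E\big[W_nG(P_n,P)\big]\le0 .\qedhere
\]
\end{proof}

\section{Persistence Spheres and Half-Plane Masses}\label{sec:spheres}

\begin{defi}[Persistence Sphere, \citealp{pegoraro2026}]
For $\mu\in\Mone$ and $v\in\R^3$, let
\[
S(\mu)(v):=\int_X\phi_v\,d\mu,
\qquad
\phi_v(p):=\relu\big(\ell_v(p)\big)-\relu\big(\ell_v(\pi_\Delta(p))\big),
\]
where $\relu(t):=\max\{t,0\}$. The persistence sphere of $\mu$ is the restriction of this function to $\Ss^2$.
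\end{defi}

Since $\relu$ is $1$-Lipschitz,
\begin{equation}\label{eq:phi_bound}
|\phi_v(p)|\le|v_2-v_1|\pers(p)\le\sqrt2\,\|v\|_2\pers(p),
\end{equation}
so $S(\mu)$ is finite and, by dominated convergence, continuous. It is positively homogeneous in $v$, and we use the same symbol for it and for its restriction. Norms of $S(\mu)$ are always taken on $\Ss^2$.

The direction of persistence is $e:=(0,-\tfrac12,\tfrac12)$, for which $\ell_e=\pers$. For $h\ne0$, consider the difference quotient
\[
D_h\mu(v):=\frac{S(\mu)(v+he)-S(\mu)(v)}{h}.
\]
The next lemma is the key observation.

\begin{lem}[Half-Plane Masses]\label{lem:halfplane}
For $\mu\in\Mone$, $v\in\R^3$ and $h>0$,
\[
D_{-h}\mu(v)\le\rho_\mu\{\ell_v>0\}\le\rho_\mu\{\ell_v\ge0\}\le D_h\mu(v).
\]
If $\rho_\mu\{\ell_v=0\}=0$, both outer terms tend to $\rho_\mu\{\ell_v>0\}$ as $h\downarrow0$.
\end{lem}

\begin{proof}
Since $\ell_e$ vanishes on $\Delta$, the diagonal terms of $\phi_{v+he}$ and $\phi_v$ coincide. Thus, for $h\neq0$,
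\[
D_h\mu(v)=\int_X q_h\,d\rho_\mu,
\qquad
q_h:=\frac{\relu(\ell_v+h\pers)-\relu(\ell_v)}{h\pers}.
\]
The number $q_h(p)$ is the slope of a chord of $\relu$ with one endpoint at $\ell_v(p)$. Hence, for $h>0$,
\[
0\le q_{-h}\le\mathbf 1_{\{\ell_v>0\}}\le\mathbf 1_{\{\ell_v\ge0\}}\le q_h\le1,
\]
and $q_{\pm h}\to\mathbf 1_{\{\ell_v>0\}}$ on $\{\ell_v\ne0\}$ as $h\downarrow0$. Integrate, and use dominated convergence for the limit.
\end{proof}

\section{Uniform Convergence Results}\label{sec:uniform}

\subsection{Stability}

The forward estimate is proved in \citet[Section~6.1]{pegoraro2026} by duality, with constant $2\sqrt2$. Integrating directly against a plan gives the optimal constant.

\begin{theorem}[Lipschitz Stability]\label{thm:stability}
For $\mu,\nu\in\Mone$, we have $\|S(\mu)-S(\nu)\|_\infty\le\sqrt2\,\POT_1(\mu,\nu)$.
\end{theorem}

\begin{proof}
Fix $v\in\Ss^2$ and $p,q\in X$. Put $u:=(v_1,v_2)$, $z:=p-q$, $a:=\langle u,z\rangle$ and $b:=\langle u,\pi_\Delta(z)\rangle$. Chords of $\relu$ have slopes in $[0,1]$, so $\phi_v(p)-\phi_v(q)=\alpha a-\beta b$ for some $(\alpha,\beta)\in[0,1]^2$. The absolute value of this expression is largest at a corner of the square. Since $\|u\|_1\le\sqrt2$, and $\pi_\Delta(z)$ and $z-\pi_\Delta(z)$ have sup norm at most $\|z\|_\infty$,
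\[
|\phi_v(p)-\phi_v(q)|\le\max\{|a|,|b|,|a-b|\}\le\sqrt2\,\|p-q\|_\infty .
\]
Together with \eqref{eq:phi_bound}, this shows that for every partial plan $\gamma$ the quantity
\[
S(\mu)(v)-S(\nu)(v)=\int\big(\phi_v(p)-\phi_v(q)\big)\,d\gamma+\int\phi_v\,d(\mu-\gamma_1)-\int\phi_v\,d(\nu-\gamma_2)
\]
has absolute value at most $\sqrt2\,\mathcal C(\gamma)$.
\end{proof}

Equality holds for $\nu=0$, as one sees by evaluating at $v=\sqrt2\,e$.

\subsection{Inverse Continuity}

We now prove the main theorem, in a form that contains \eqref{eq:main}.

\begin{theorem}[Sphere Convergence $\Rightarrow$ $\POT_1$ Convergence]\label{thm:main}
Let $\mu_n,\mu\in\Mone$. If $S(\mu_n)\to S(\mu)$ almost everywhere on $\Ss^2$, and in particular if $\|S(\mu_n)-S(\mu)\|_\infty\to0$, then $\POT_1(\mu_n,\mu)\to0$.
\end{theorem}

\begin{proof}
Write $\rho_n,\rho$ for $\rho_{\mu_n},\rho_\mu$, and $m_n,m$ for their masses.

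\smallskip
\noindent\textbf{Step 1: half-plane masses converge.}
By homogeneity, $S(\mu_n)\to S(\mu)$ outside a null set $N\subset\R^3$. For almost every $v$, none of the points $v$ and $v\pm e/k$, $k=1,2,\dots$, lies in $N$. Also $\rho\{\ell_v=0\}=0$ for almost every $v$, by Fubini's theorem, since $\{v:\ell_v(p)=0\}$ is a plane for each $p$. For $v$ with both properties, apply Lemma~\ref{lem:halfplane} to $\mu_n$ and let $n\to\infty$:
\[
D_{-1/k}\mu(v)\le\liminf_n\rho_n\{\ell_v>0\}\le\limsup_n\rho_n\{\ell_v\ge0\}\le D_{1/k}\mu(v).
\]
As $k\to\infty$, both outer terms tend to $\rho\{\ell_v>0\}=\rho\{\ell_v\ge0\}$. Hence, for almost every $v\in\R^3$,
\begin{equation}\label{eq:halfplanes}
\rho_n\{\ell_v>0\}\to\rho\{\ell_v>0\},
\qquad
\rho_n\{\ell_v\ge0\}\to\rho\{\ell_v\ge0\}.
\end{equation}

\smallskip
\noindent\textbf{Step 2: normalize and transport.}
Choose $v$ such that \eqref{eq:halfplanes} holds at both $v$ and $-v$. Then
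\[
m_n=\rho_n\{\ell_v>0\}+\rho_n\{\ell_{-v}\ge0\}\longrightarrow m .
\]
If $m=0$, then $\mu=0$ and $\POT_1(\mu_n,\mu)=m_n\to0$. Otherwise $m_n>0$ for large $n$, and $\rho_n/m_n\to\rho/m$ weakly by \eqref{eq:halfplanes} and Lemma~\ref{lem:CW}. Lemma~\ref{lem:plan} now gives $\POT_1(\mu_n,\mu)\to0$.
\end{proof}

\section{Hilbert Space Results}\label{sec:hilbert}

In \citet[Section~7]{pegoraro2026}, $L^2$ convergence of spheres is upgraded to uniform convergence on certain growth-controlled classes, which yields a Hilbert-space embedding of their compactly supported members. By Theorem~\ref{thm:main}, both conclusions hold on all of $\Mone$.

\begin{cor}[Bi-Continuity in $L^2$]\label{cor:hilbert}
The map $S$ is injective on $\Mone$, and for $\mu_n,\mu\in\Mone$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\POT_1(\mu_n,\mu)\to0$;
\item[(ii)] $\|S(\mu_n)-S(\mu)\|_\infty\to0$;
\item[(iii)] $\|S(\mu_n)-S(\mu)\|_{L^2(\Ss^2)}\to0$.
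\end{enumerate}
Thus $S:(\Mone,\POT_1)\to L^2(\Ss^2)$ is a homeomorphism onto its image. It is $\sqrt{8\pi}$-Lipschitz.
\end{cor}

\begin{proof}
Theorem~\ref{thm:stability} and the bound $\|\cdot\|_{L^2(\Ss^2)}\le\sqrt{4\pi}\,\|\cdot\|_\infty$ give (i)$\Rightarrow$(ii)$\Rightarrow$(iii) and the Lipschitz constant. Under (iii), every subsequence has a further subsequence along which $S(\mu_n)\to S(\mu)$ almost everywhere, so Theorem~\ref{thm:main} gives (i). Finally, if $S(\nu)=S(\mu)$, Step~2 above for the constant sequence $\mu_n=\nu$ gives $\rho_\nu=\rho_\mu$. Since $\pers>0$ on $X$, this means $\nu=\mu$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Although $S$ is defined without weights, it encodes the persistence-weighted measure $\rho_\mu$ through a single directional derivative. This explains why no tail estimates are needed. Convergence of half-plane masses to those of a finite measure on $X$ already prevents persistence from escaping to infinity or to the diagonal.

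The argument gives no rate, and in $L^2$ no uniform rate exists, even for finite diagrams of total persistence one. Indeed, let $\mu_n:=n\,\delta_{(-1/n,1/n)}$. Then
\[
S(\mu_n)(v)=n\Big(\relu\Big(v_0+\frac{v_2-v_1}{n}\Big)-\relu(v_0)\Big)\longrightarrow(v_2-v_1)\mathbf 1_{\{v_0>0\}}
\]
boundedly and almost everywhere on $\Ss^2$. Hence $\|S(\mu_n)-S(\mu_{2n})\|_{L^2(\Ss^2)}\to0$, whereas $\POT_1(\mu_n,\mu_{2n})=1$ by \eqref{eq:gain}. Quantitative inverse bounds in $L^2$ therefore require further restrictions on the measures.

\appendix
\section{The Quantitative Estimate on Compact Sets}\label{app:holder}

The original proof of \eqref{eq:main} passes through the estimate below \citep[Section~6.2.3]{pegoraro2026}, which is of independent interest. It too can be proved without fractional Sobolev or variation spaces. We follow the smoothing and Plancherel scheme of \citet{bobkov2024}. Taylor's formula is used to produce ReLU ridge functions, as it is in \citet{mao2024}.

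\begin{theorem}[H\"older Inverse on Compact Sets]
Let $K\subset X$ be compact. There is a constant $C_K$ such that, for all $\mu,\nu\in\Mone$ supported in $K$,
\[
\POT_1(\mu,\nu)\le C_K\,M^{3/5}\varepsilon^{2/5},
\qquad
M:=\pers(\mu)+\pers(\nu),\quad\varepsilon:=\|S(\mu)-S(\nu)\|_\infty .
\]
\end{theorem}

\begin{proof}
By injectivity we may assume $\varepsilon>0$. Constants implicit in $\lesssim$ depend only on $K$. Fix a Euclidean ball $B_R$, centered at the origin, containing $K\cup\pi_\Delta(K)$, and set
\[
\tilde\mu:=\mu+(\pi_\Delta)_\#\nu,\qquad
\tilde\nu:=\nu+(\pi_\Delta)_\#\mu,\qquad
\eta:=\tilde\mu-\tilde\nu ,
\]
where $\#$ denotes pushforward. Then $\eta(\R^2)=0$ and $\int\relu(\ell_v)\,d\eta=S(\mu)(v)-S(\nu)(v)$. Also $|\eta|(\R^2)\lesssim M$, because $\pers$ has a positive lower bound on $K$.

\smallskip
\noindent\textbf{Step 1: pass to test functions.}
The restriction to $X\times X$ of a coupling of $\tilde\mu$ and $\tilde\nu$ is a partial plan between $\mu$ and $\nu$. It costs no more than the coupling, since the mass it leaves unmatched was coupled with points of $\Delta$. Kantorovich--Rubinstein duality \citep[Theorem~1.14]{villani2003} says that the least cost $\int\|p-q\|_\infty$ of a coupling equals $\sup_f\int f\,d\eta$, over all $f:\R^2\to\R$ that are $1$-Lipschitz for $\|\cdot\|_\infty$. Subtracting $f(0)$ and multiplying by a fixed smooth cutoff equal to $1$ on $B_R$ leaves the integral unchanged. It thus suffices to bound $\int f\,d\eta$ for $f$ supported in $B_{2R}$ with Lipschitz constant $\lesssim1$. For such $f$, Plancherel's theorem applied to $\nabla f$ gives $\int\|\xi\|_2^2\,|\widehat f(\xi)|^2\,d\xi\lesssim1$.

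\smallskip
\noindent\textbf{Step 2: bound the low frequencies.}
For $\theta\in\Ss^1$ and $|b|\le R$, let $g_\theta(b):=\int\relu(\langle\theta,p\rangle-b)\,d\eta(p)$, so that $|g_\theta(b)|\le\sqrt{1+R^2}\,\varepsilon$. For $|z|\le R$, Taylor's formula reads
\[
e^{i\tau z}=e^{-i\tau R}\big(1+i\tau\relu(z+R)\big)-\tau^2\int_{-R}^Re^{i\tau b}\relu(z-b)\,db .
\]
Taking $z=\langle\theta,p\rangle$ and integrating against $\eta$, we obtain
\[
\widehat\eta(\tau\theta)=i\tau e^{-i\tau R}g_\theta(-R)-\tau^2\int_{-R}^Re^{i\tau b}g_\theta(b)\,db .
\]
Polar coordinates and Plancherel's theorem in $\tau$ now give, for $T\ge1$,
\[
\int_{B_T}\frac{|\widehat\eta(\xi)|^2}{\|\xi\|_2^2}\,d\xi
\lesssim\int_{\Ss^1}\Big(T^2g_\theta(-R)^2+T^3\int_{-R}^Rg_\theta(b)^2\,db\Big)\,d\theta
\lesssim T^3\varepsilon^2 .
\]

\smallskip
\noindent\textbf{Step 3: choose the frequency cutoff.}
Fix a Schwartz function $k$ with $\int k=1$ and $\widehat k$ supported in $B_1$, and let $k_T(p):=T^2k(Tp)$. Since $f$ is Lipschitz, $\sup|f-f*k_T|\lesssim1/T$. By Fourier inversion, the Cauchy--Schwarz inequality and the previous steps,
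\[
\Big|\int f\,d\eta\Big|\lesssim\frac MT+\int_{B_T}|\widehat f|\,|\widehat\eta|\,d\xi\lesssim\frac MT+T^{3/2}\varepsilon .
\]
Take $T:=(\sqrt2\,M/\varepsilon)^{2/5}$, which is at least $1$ by \eqref{eq:phi_bound}.
\end{proof}

\end{document}
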